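# Learning the Spatial Weight Matrix from Absences: Identification and Minimax Rates without Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without covariates, the second moments of a balanced panel cannot separate spillovers from correlated shocks. We show that the two can be separated when units are sometimes absent, as stock markets are overnight and on holidays. In our model an absent unit drops out of the other equations, while the remaining weights and the shocks are unchanged.

Suppose that the weights are nonnegative and obey the usual row and column sum bounds. Let the shock vectors be i.i.d. over time, with sub-Gaussian coordinates and cross-moments at least $\gamma\ge0$. Let units be absent independently, with a probability $p$ below a constant. We give a polynomial-time estimator whose largest entrywise error is of order $\lambda/(\gamma+\lambda^{1/2})$, where $\lambda=\{\log N/(pT)\}^{1/2}$, and prove that this rate is minimax. No sparsity or variance decay is needed, and $N$ can be exponentially large in $pT$. Stronger correlation between the shocks gives a faster rate.

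We also give necessary and sufficient conditions for identification from two kinds of fixed calendar. For staggered trading hours, the result covers all nonnegative parameters. For holiday calendars, with a full session and at most a quarter of the units absent at once, it covers almost every shock covariance with no sign restrictions.

*Key words and phrases.* Spatial econometrics; spatial weight matrices; unbalanced panels; correlated effects; identification; minimax rates; sign consistency.

## 1 Introduction

The outcomes in a large panel may move together because the units respond to one another, or because their shocks are correlated. Separating the two is a central problem in the study of spatial and social interactions (Manski [1993]). It is hardest when the spatial weight matrix, which records who responds to whom, is itself unknown.

Lam and Souza [2014] estimate this matrix by the adaptive LASSO. Their theory needs sparsity, covariates, and a noise variance that tends to zero, and they leave the removal of the last two as open problems. Later work removes variance decay by using covariates or other instruments; see Ahrens and Bhattacharjee [2015], Lam and Souza [2020], de Paula et al. [2025] and Juodis et al. [2026]. Gao et al. [2019] use lagged outcomes for the same purpose.

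Methods without such variables restrict the shocks instead. Bhattacharjee and Jensen-Butler [2013] take them to be uncorrelated and the weights to be symmetric. Rigobon [2003] and Rothenhäusler et al. [2015] use restricted changes in their covariance matrix. Lacerda et al. [2008], Schkoda et al. [2024] and Drton et al. [2025] build them from independent non-Gaussian sources.

In this paper we use a different source of information. Lam and Souza [2014] apply their method to 26 stock markets, and afterwards compare the estimated weights with the markets' common opening hours. We show that the pattern of opening and closing can itself determine the weights. When shocks have mean zero, an absence shifts no mean and is useless as an ordinary instrument. It does change the variances of the other units, and the change reveals the size of the least squares bias.

The idea that closures are informative is old. French and Roll [1986] compare variances across exchange holidays, and King and Wadhwani [1990] use non-overlapping trading hours to study contagion among three markets. Graham [2008] identifies a scalar peer effect from variance contrasts between known groups, and Mas and Moretti [2009] use changes in who is on shift. The closest general theory is that of Hyttinen et al. [2012, 2013]. They identify a linear system with feedback and correlated shocks from experiments in which chosen variables are *randomized*. Our nesting condition in section 4.4 is their pair condition. Their method regresses on the randomized values, and an absent unit supplies none.

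Our contributions are twofold. First, for random absences and nonnegative weights and cross-moments, we determine the minimax error of the weight matrix when $N$ may far exceed $T$. Dense matrices with bounded column sums are covered when absences are infrequent, and sparse matrices at any fixed absence rate. Second, we characterize the staggered calendars and the holiday calendars that identify the matrix. To our knowledge, these are the first such results for a general directed weight matrix that allow correlated Gaussian shocks of constant covariance and use no covariates, lags or randomized values.

Section 2 gives the model and section 3 the estimator. Section 4 states the results. Section 5 deals with computation, and section 6 concludes. All proofs are in section 7.

## 2 The Model

In period $t$ we observe the set $S_t\subseteq[N]=\{1,\dots,N\}$ of units that are present, together with their outcomes. These satisfy

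$$
y_{ti}=\sum_{j\in S_t}w_{ij}y_{tj}+\epsilon_{ti},\qquad i\in S_t,\quad t=1,\dots,T. \tag{2.1}
$$

We put $y_{ti}=0$ for $i\notin S_t$, and assume $N,T\ge2$. The matrix $\mathbf W=(w_{ij})$ has zero diagonal and $\|\mathbf W\|_\infty=\max_i\sum_j|w_{ij}|<1$. The shock vector $\boldsymbol\epsilon_t$ is independent of $S_t$, with unknown $\boldsymbol\Sigma=(\sigma_{ij})=E(\boldsymbol\epsilon_t\boldsymbol\epsilon_t^\top)$. We use uncentered moments throughout, so the shocks may include unit effects.

Model (2.1) makes two substantive restrictions. The weight on an absent unit is not passed on to other units, and $\boldsymbol\Sigma$ does not depend on who is present.

We call a possible value $S$ of $S_t$ a *session*. Write $\mathbf A=\mathbf I-\mathbf W$. Let $\boldsymbol\Pi^S=(\pi^S_{ij})$ be the $N\times N$ matrix equal to $(\mathbf A_{SS})^{-1}$ on $S\times S$ and zero elsewhere. The reduced form in session $S$ and its second moments are

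$$
\mathbf y^S=\boldsymbol\Pi^S\boldsymbol\epsilon,\qquad \mathbf V^S=(v^S_{ij})=\boldsymbol\Pi^S\boldsymbol\Sigma\boldsymbol\Pi^{S\top}. \tag{2.2}
$$

For $j\in S$, the total effect of $y_j$ on $y_i$ is $\theta^S_{ij}=\pi^S_{ij}/\pi^S_{jj}$. These effects form the columns $\boldsymbol\theta_j^S$ of a matrix $\boldsymbol\Theta^S$. We omit the superscript when $S=[N]$.

**Remark 1.** The model of Lam and Souza [2014] has a further term $\mathbf W_2\mathbf X_t\boldsymbol\beta$. If the covariates of an absent unit continue to act, this term can be included in $\boldsymbol\epsilon_t$, and our assumptions then refer to the sum. No exclusion restriction on $\mathbf W_2$ is involved.

## 3 Estimation of the Weight Matrix from Absences

### 3.1 Example 1

Take two markets. When both are open, $y_2-w_{21}y_1=\epsilon_2$. When the first is closed, $y_2=\epsilon_2$. Hence $w_{21}$ solves

$$
E\{(y_2-wy_1)^2\mid\text{both open}\}=E(y_2^2\mid\text{only market 2 open}).
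$$

This equation is quadratic in $w$, and its roots lie symmetrically about the least squares slope. So the absence identifies the simultaneity bias up to sign. Positive feedback and positively correlated shocks both bias least squares upwards, and in that case $w_{21}$ is the smaller root.

### 3.2 The estimator

The example extends to any number of units. Write $x_+=\max(x,0)$ and

$$
\operatorname{root}(a,b,d)=\{b-(b^2-ad)_+^{1/2}\}/a .
$$

**Lemma 1.** *Let $J\subseteq S$. Then $\boldsymbol\Theta^S_{JJ}$ is invertible, and with $\mathbf B=\boldsymbol\Theta^S_{\cdot J}(\boldsymbol\Theta^S_{JJ})^{-1}$,*

$$
\mathbf y^{S\setminus J}=\mathbf y^S-\mathbf B\,\mathbf y^S_J. \tag{3.1}
$$

*If $\boldsymbol\Sigma$ is positive definite and $\mathbf R=\mathbf V^S_{\cdot J}(\mathbf V^S_{JJ})^{-1}$, then*

$$
\mathbf V^S-\mathbf V^{S\setminus J}=\mathbf R\mathbf V^S_{JJ}\mathbf R^\top-(\mathbf B-\mathbf R)\mathbf V^S_{JJ}(\mathbf B-\mathbf R)^\top. \tag{3.2}
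$$

*If also $\mathbf W$ and $\boldsymbol\Sigma$ have nonnegative entries, then for distinct $i,j\in S$,*

$$
\theta^S_{ij}=\operatorname{root}\big(v^S_{jj},\,v^S_{ij},\,v^S_{ii}-v_{ii}^{S\setminus j}\big). \tag{3.3}
$$

In a large panel, (3.3) cannot be used directly. Typically no session occurs twice, and the full session never occurs. We must pool the periods in which $j$ is absent, although the effect $\theta_{ij}^{S_t}$ differs between them. We therefore use a preliminary estimate to restore the part of the effect that other absences have cut off.

Let $\mathcal W_\eta$ be the set of nonnegative matrices with zero diagonal and row sums at most $\eta<1$. Take $\widetilde{\mathbf W}\in\mathcal W_\eta$, with effects $\widetilde\theta^S_{ij}$, and a block of periods. For $i\ne j$, let $\mathbb E_1$ average over the periods of the block with $i$ and $j$ present. Let $\mathbb E_0$ average over those with $i$ present and $j$ absent. Define

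$$
z_t=y_{ti}+(\widetilde\theta_{ij}-\widetilde\theta_{ij}^{S_t})y_{tj},\qquad
\widehat\theta_{ij}=\operatorname{root}\big(\mathbb E_1y_{tj}^2,\ \mathbb E_1z_ty_{tj},\ \mathbb E_1z_t^2-\mathbb E_0y_{ti}^2\big). \tag{3.4}
$$

Set $\widehat\theta_{jj}=1$, and set any undefined estimate to zero. Row $i$ of the updated weight matrix solves the linear program

$$
\min_{\mathbf w}\ \max_{j\ne i}\Big|\widehat\theta_{ij}-\sum_lw_l\widehat\theta_{lj}\Big|
\qquad\text{subj. to }\ \mathbf w\ge\mathbf0,\ w_i=0,\ \sum_lw_l\le\eta. \tag{3.5}
$$

Form $m=\lfloor\log_2T\rfloor$ disjoint blocks, the $k$-th having $n_k=\lfloor T/2^k\rfloor$ periods. Start from $\widetilde{\mathbf W}=\mathbf0$ and update with blocks $m,m-1,\dots,1$ in that order. The result is our estimator $\widehat{\mathbf W}$.

## 4 Properties of the Estimators

### 4.1 Main assumptions and notations

- **A1.** $\mathbf W\in\mathcal W_\eta$ for a known $\eta\in(0,1)$.
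- **A2.** $\sigma_{ij}\ge\gamma$ for all $i\neq j$, where $\gamma\ge0$ is unknown and may depend on $N$ and $T$.
- **A3.** The vectors $\boldsymbol\epsilon_t$ are i.i.d., with $\sigma_{ii}\ge1$ and $E\exp(\epsilon_{ti}^2/\sigma_0^2)\le2$ for every $i$.
- **A4.** Unit $j$ is absent in period $t$ with probability $p_j$, independently over $j$ and $t$ and independently of the shocks.
- **A5.** The column sums of $\boldsymbol\Pi=(\mathbf I-\mathbf W)^{-1}$ are at most $K$.

The sum bounds in A1 and A5 are standard; see Kelejian and Prucha [1998]. They allow every off-diagonal weight to be non-zero. The bound $\sigma_{ii}\ge1$ fixes the scale.

Apart from A2, the dependence among the coordinates of $\boldsymbol\epsilon_t$ is unrestricted. There may be any number of common factors, group effects or shared volatilities. We impose no eigenvalue condition on $\boldsymbol\Sigma$ in section 4.3.

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. For $\delta\in(0,1]$ and $0<p\le\min_jp_j$, put

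$$
\lambda_T(\delta)=\Big\{\frac{\log(N/\delta)}{pT}\Big\}^{1/2},\qquad \psi(\lambda)=\frac{\lambda}{\gamma+\lambda^{1/2}}.
$$

### 4.2 Example 2

Absences are needed for identification. In a balanced panel, any $\mathbf W'$ reproduces $\mathbf V$ when paired with $\boldsymbol\Sigma'=(\mathbf I-\mathbf W')\mathbf V(\mathbf I-\mathbf W')^\top$. If the inequalities in A1 and A2 are strict, they continue to hold for all $\mathbf W'$ near $\mathbf W$.

The sign restriction in A2 cannot be dropped from a uniform result. Let $\mathbf W$ and $\mathbf W^\top$ both lie in $\mathcal W_\eta$, and take centered Gaussian shocks with $\boldsymbol\Sigma=(\mathbf A+\mathbf A^\top)/2$. This matrix is positive definite, and (2.2) gives

$$
\mathbf V^S=(\boldsymbol\Pi^S+\boldsymbol\Pi^{S\top})/2\quad\text{for every }S.
$$

Thus $\mathbf W$ and $\mathbf W^\top$ give the same distribution in all $2^N$ sessions. Theorem 6 gives conditions under which such ambiguities are exceptional.

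### 4.3 Main results

**Theorem 1.** *Let A1–A5 hold. There are positive constants $p_0$ and $C$, depending only on $\eta$, $\sigma_0$ and $K$, with the following property. If $p\le p_j\le p_0$ for all $j$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\widehat{\mathbf W}-\mathbf W\|_{\max}\le C\,\psi\{\lambda_T(\delta)\}. \tag{4.1}
$$

When all $p_j$ equal $p$, the effective sample size is $pT$, the expected number of absences per unit. Consistency needs only that this number be large compared with $\log N$. The rate is $\{\log N/(pT)\}^{1/4}$ when $\gamma=0$. It is $\{\log N/(pT)\}^{1/2}$ when $\gamma$ is bounded away from zero, as with a common factor on which all units load substantially and positively. The estimator does not use $\gamma$.

The next theorem shows that both rates, and all those between them, are optimal.

**Theorem 2.** *Let $N\ge3$, $K>1$, $\sigma_0\ge3$, $\gamma\le1/4$ and $p_j=p$ for all $j$, and suppose $\lambda_T(1)\le1$. There is $c>0$, depending only on $\eta$ and $K$, such that every estimator $\check{\mathbf W}$ satisfies*

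$$
\sup P\Big[\|\check{\mathbf W}-\mathbf W\|_{\max}\ge c\,\psi\{\lambda_T(1)\}\Big]\ge0.4 .
$$

*The supremum is over models satisfying A1–A5. It may be restricted to centered Gaussian shocks and to matrices with at most one non-zero weight.*

In this norm, therefore, a dense matrix is no harder to estimate than a single link. Sparsity does let us remove the bound $p_0$ and the column sum condition.

**Theorem 3.** *Let A1–A4 hold with $p\le p_j\le1-p$. Suppose each row of $\mathbf W$ has at most $s$ non-zero entries, where $1\le s<N$ is known. Then the sparse estimator of section 5 satisfies (4.1) with probability at least $1-\delta$, where $C$ depends only on $\eta,\sigma_0,s$ and $p$.*

**Corollary 4.** *In Theorem 1 or 3, let $\tau$ be at least twice the right side of (4.1), and put $\bar w_{ij}=\widehat w_{ij}1\{\widehat w_{ij}>\tau\}$. On the event (4.1),*

$$
\sum_j|\bar w_{ij}-w_{ij}|\le2\sum_j\min(w_{ij},\tau)\quad\text{for every }i.
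$$

*If all non-zero weights exceed $2\tau$, then also $\operatorname{sign}(\bar w_{ij})=\operatorname{sign}(w_{ij})$ for all $i,j$.*

We thus obtain an oracle inequality and sign consistency with fixed noise variance, no covariates and no restricted eigenvalue condition.

### 4.4 Fixed calendars

Trading hours and holidays are not random. We now consider a fixed *calendar* $\mathcal S$, that is, a collection of sessions covering $[N]$, and ask whether the matrices $\mathbf V^S$, $S\in\mathcal S$, determine the weights. For centered Gaussian shocks these matrices determine the distribution in each session.

Let $\mathcal P$ be the set of pairs $(\mathbf W,\boldsymbol\Sigma)$ with $\mathbf W$ as in section 2 and $\boldsymbol\Sigma$ positive definite. Let $\mathcal P_+$ be the subset with nonnegative entries. A weight $w_{ij}$ is *relevant* if $i$ and $j$ share a session; other weights never enter (2.1). We say that $\mathbf W$ is *identified* in a class if all pairs in the class with the same $(\mathbf V^S)_{S\in\mathcal S}$ have the same relevant weights.

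Unit $i$ is *nested* in unit $j\neq i$ if every session containing $i$ contains $j$.

**Lemma 2.** *If some unit is nested in another, then $\mathbf W$ is identified in $\mathcal P$ at no point. Nor is it identified in $\mathcal P_+$ at any point whose off-diagonal entries are all positive.*

Call two sessions *adjacent* if they differ by one unit. A calendar is *staggered* if, for each $i$, the sessions containing $i$ are connected under adjacency. This holds when each market trades on one arc of the 24-hour clock and all opening and closing times are distinct.

**Theorem 5.** *For a staggered calendar, $\mathbf W$ is identified in $\mathcal P_+$ at every point if and only if no unit is nested in another. In that case, at every point of $\mathcal P$, only finitely many values of the relevant weights are compatible with $(\mathbf V^S)_{S\in\mathcal S}$.*

On holidays several markets close together. Equation (3.2) then determines the bias $\mathbf B-\mathbf R$ only up to a rotation. Nevertheless, joint absences can remove the need for sign restrictions.

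**Theorem 6.** *Suppose $[N]\in\mathcal S$ and at most $N/4$ units are absent from any session. Fix any $\mathbf W$ as in section 2. Then $\mathbf W$ is identified in $\mathcal P$ for Lebesgue almost every $\boldsymbol\Sigma$ if and only if both of the following hold.*

*(i) No unit is nested in another.*

*(ii) Each unit $j$ is absent in some session together with a unit $k\ne j$ for which $\pi_{jk}\ne0$.*

If $\boldsymbol\Pi$ has no zero entry, (ii) says only that each unit shares a holiday with some other unit. Few sessions are then needed. For $N=4^k$ with $k\ge2$, label the units by $k$ digits in base 4. For each position and digit, take one session in which the units with that digit in that position are absent. Together with the full session this gives $2\log_2N+1$ sessions satisfying the theorem. No calendar with fewer than $\log_2N$ sessions can identify $\mathbf W$, since two units would attend the same sessions.

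**Remark 2.** Some bound on the number of absent units is necessary in Theorem 6. The theorem becomes false if $N/4$ is replaced by $N/3+1$. A counterexample is given in the Appendix.

## 5 Practical Implementation

The estimator of section 3.2 needs one matrix inversion per period to obtain all the $\widetilde\theta^{S_t}_{ij}$. Its total cost is $O(TN^3)$ arithmetic operations and $N\lfloor\log_2T\rfloor$ linear programs with $O(N)$ variables and constraints. Its only input besides the data is $\eta$.

The estimator in Theorem 3 treats each row $i$ separately, and takes polynomial time for fixed $s$.

**The Sparse Estimator**

1. For each $P\subseteq[N]\setminus\{i\}$ of size $s$, let $\widehat q(P)$ be the average of $y_{ti}^2$ over the periods with $i$ present and all of $P$ absent. Let $\widehat P$ minimize $\widehat q$.
2. Set $\widehat w_{ij}=0$ for $j\notin\widehat P$.
3. For $j\in\widehat P$, let $\mathbb E_1$ average over the periods with $i$ and $j$ present and the rest of $\widehat P$ absent. Set
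$$
\widehat w_{ij}=\operatorname{root}\big(\mathbb E_1y_{tj}^2,\ \mathbb E_1y_{ti}y_{tj},\ \mathbb E_1y_{ti}^2-\widehat q(\widehat P)\big),
$$
truncated to $[0,1]$. Undefined quantities are set to zero.

For a staggered calendar without nesting and with nonnegative parameters, no iteration is required. Formula (3.3) gives $\boldsymbol\theta_j^S$ at each opening or closing of a market $j$. The proof of Theorem 5 shows that the linear equations $\theta^S_{ij}=\sum_lw_{il}\theta^S_{lj}$, collected while market $i$ is open, determine the relevant weights in row $i$.

## 6 Conclusion

We have shown that absences in a panel can separate spillovers from correlated shocks. Under nonnegativity and infrequent random absences, they yield the whole weight matrix at the minimax rate, with a number of absences per unit that need only be large compared with $\log N$. For the two kinds of fixed calendar studied, we have found exactly when they identify it.

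Several questions remain. We have not treated dense matrices with frequent absences, serially dependent shocks, or weights that are renormalized when a unit leaves. The largest fraction allowed in Theorem 6 lies between $1/4$ and $1/3$. Our constants are not optimized, and we have not examined finite-sample performance numerically.

## 7 Appendix

Below, $C$ denotes a constant that depends only on the quantities allowed in the result being proved. The function $\psi$ is increasing, and $\psi(a\lambda)\le a\psi(\lambda)$ for $a\ge1$. Under A2 and A3 we have $\gamma\le\sigma_0^2$.

Every principal submatrix of $\mathbf A$ is strictly diagonally dominant, and so is invertible. In particular $\pi^S_{jj}$, a ratio of principal minors, is non-zero. Moreover $\boldsymbol\theta_j^S$ is the unique vector $\mathbf x$ with

$$
x_j=1,\qquad x_k=0\ \ (k\notin S),\qquad x_k=\sum_lw_{kl}x_l\ \ (k\in S\setminus j). \tag{7.1}
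$$

By (7.1), its largest absolute coordinate is the $j$-th. If $\mathbf W\in\mathcal W_\eta$, the Neumann series shows that $\boldsymbol\Pi^S$ is nonnegative and entrywise nondecreasing in $S$. Its row sums are at most $(1-\eta)^{-1}$, and $\pi^S_{jj}\ge1$ for $j\in S$. Hence

$$
0\le\theta^S_{ij}\le\min(1,\pi_{ij}). \tag{7.2}
$$

**Proof of Lemma 1.** The rows of $\mathbf A$ indexed by $S\setminus J$ annihilate $\boldsymbol\Theta^S_{\cdot J}$. If $\boldsymbol\Theta^S_{JJ}\mathbf c=\mathbf0$, then $\boldsymbol\Theta^S_{\cdot J}\mathbf c$ is supported on $S\setminus J$ and is annihilated by these rows. It is therefore zero, and so $\mathbf c=\mathbf0$.

The right side of (3.1) vanishes outside $S\setminus J$ and satisfies the equations (2.1) for that session. This proves (3.1).

Now write $\mathbf y^{S\setminus J}=(\mathbf y^S-\mathbf R\mathbf y^S_J)-(\mathbf B-\mathbf R)\mathbf y_J^S$. The two terms are orthogonal in $L^2$, which gives (3.2).

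Finally, (3.1) with $J=\{j\}$ shows that $\theta^S_{ij}$ solves

$$
v^S_{jj}\theta^2-2v^S_{ij}\theta+v^S_{ii}-v^{S\setminus j}_{ii}=0. \tag{7.3}
$$

The midpoint of the roots is $v^S_{ij}/v^S_{jj}=\theta^S_{ij}+E(y_i^{S\setminus j}y_j^S)/v^S_{jj}$. Under nonnegativity this is at least $\theta^S_{ij}$, which proves (3.3). □

The next lemma controls the root when the effect varies with the session. The error is linear in that variation even when the two roots coincide.

**Lemma 3.** *Let $S$ be a random set, and let $x,y$ be square integrable with $1\le E(y^2\mid S)\le M$ and $g^S=E(xy\mid S)\ge\gamma$. Let $z=x+(\theta+f^S)y$, where $\theta\in[0,1]$ and $f^S$ is a function of $S$ satisfying, for some $\rho\ge0$,*

$$
E(f^S)^2\le\rho^2,\qquad E(|f^S|g^S)\le\rho\,Eg^S .
$$

*If $a,b,d$ are within $\lambda\in(0,1/2]$ of $Ey^2$, $E(zy)$ and $Ez^2-Ex^2$ respectively, then*

$$
|\operatorname{root}(a,b,d)-\theta|\le C\{\rho+\psi(\lambda)\},
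$$

*where $C$ depends only on $M$.*

**Proof.** Put $\bar g=Eg^S$, $B=b-a\theta$ and $D=a\theta^2-2b\theta+d$. Then $a\ge1/2$ and

$$
\operatorname{root}(a,b,d)-\theta=\{B-(B^2-aD)_+^{1/2}\}/a. \tag{7.4}
$$

The population values of $B$ and $D$ are $\bar g+E(f^Sy^2)$ and $2E(f^Sg^S)+E\{(f^S)^2y^2\}$. Hence

$$
|B-\bar g|\le M\rho+2\lambda,\qquad |D|\le2\rho\bar g+M\rho^2+4\lambda .
$$

Suppose first that $\bar g\ge2M\rho+4\lambda^{1/2}$. Then $B\ge\bar g/2>0$, and the absolute value of (7.4) is at most $|D|/B\le5\rho+8\lambda/\bar g$. Since $\bar g\ge(\gamma+\lambda^{1/2})/2$, the claim follows.

Otherwise $|B|$ and $|D|^{1/2}$ are at most $C(\rho+\lambda^{1/2})$, and so is the absolute value of (7.4). If $\lambda^{1/2}\le\rho$, we are done. If not, then $\gamma\le\bar g\le C\lambda^{1/2}$, so that $\lambda^{1/2}\le C\psi(\lambda)$. □

**Proof of Theorem 1.** We take $p_0\le1/2$. Consider one update, and condition on the blocks already used. Then $\widetilde{\mathbf W}\in\mathcal W_\eta$ is fixed. Put $e=\|\widetilde{\mathbf W}-\mathbf W\|_{\max}$.

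*Step 1: the error in the correction.* By (7.1), the vector $\mathbf x=\widetilde{\boldsymbol\theta}^S_j-\boldsymbol\theta^S_j$ vanishes outside $S\setminus j$, and on that set

$$
x_k=\sum_l\widetilde w_{kl}x_l+\sum_l(\widetilde w_{kl}-w_{kl})\theta^S_{lj}.
$$

By (7.2) and A5, the last sum is at most $Ke$ in absolute value. With $K'=K/(1-\eta)$, it follows that

$$
|\widetilde\theta^S_{kj}-\theta^S_{kj}|\le K'e\quad\text{for all }S,\ j\in S\text{ and }k. \tag{7.5}
$$

For distinct $i,j,l\in S$ we also have

$$
\theta^S_{ij}-\theta_{ij}^{S\setminus l}=\theta_{il}^{S\setminus j}\,\theta^S_{lj}. \tag{7.6}
$$

Indeed, $\boldsymbol\theta^S_j-\boldsymbol\theta_j^{S\setminus l}$ vanishes outside $S\setminus j$, equals $\theta^S_{lj}$ at $l$, and satisfies the last equation of (7.1) on $S\setminus\{j,l\}$. By uniqueness it equals $\theta^S_{lj}\boldsymbol\theta_l^{S\setminus j}$.

Fix $i\ne j$. For $S$ containing both, let

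$$
f^S=(\widetilde\theta_{ij}-\widetilde\theta^S_{ij})-(\theta_{ij}-\theta^S_{ij}).
$$

Pass from $[N]$ to $S$ by removing one unit at a time, and apply (7.6) to both weight matrices. Removing $l$ from an intermediate set $U$ contributes

$$
\widetilde\theta_{il}^{U\setminus j}\big(\widetilde\theta^U_{lj}-\theta^U_{lj}\big)+\big(\widetilde\theta_{il}^{U\setminus j}-\theta_{il}^{U\setminus j}\big)\theta^U_{lj}
$$

to $f^S$. By (7.2) and (7.5),

$$
|f^S|\le F^S:=K'e\sum_{l\notin S}(\widetilde\pi_{il}+\pi_{lj}).
$$

The sum of $\widetilde\pi_{il}+\pi_{lj}$ over all $l$ is at most $K''=(1-\eta)^{-1}+K$. This uses a row sum of the estimate and a column sum of the truth, so no column bound on $\widetilde{\mathbf W}$ is needed.

Let $S$ have the law of $S_t$ given that $i$ and $j$ are present. Then $F^S\le K'K''e$ and $EF^S\le K'K''ep_0$. Hence

$$
E(F^S)^2\le\rho^2,\qquad\text{where }\rho=K'K''p_0^{1/2}e .
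$$

*Step 2: the conditions of Lemma 3.* Put $x=y_i^{S\setminus j}$ and $y=y_j^S$. By (3.1), the variable in (3.4) is $z=x+(\theta_{ij}+f^S)y$. By A1–A3,

$$
1\le E(y^2\mid S)\le\sigma_0^2/(1-\eta)^2,\qquad
g^S=\sum_{k,l}\pi_{ik}^{S\setminus j}\sigma_{kl}\pi^S_{jl}\ge\sigma_{ij}\ge\gamma .
$$

The function $g^S$ is nondecreasing in $S$, and $F^S$ is nonincreasing. The inequality of Harris [1960] states that two such functions of independent indicators have nonpositive covariance. Thus

$$
E(|f^S|g^S)\le EF^S\,Eg^S\le\rho\,Eg^S .
$$

By A4, $S\setminus j$ has the law of $S_t$ given that $i$ is present and $j$ is absent. So $Ex^2$ is the population value of $\mathbb E_0y_{ti}^2$.

*Step 3: sampling error.* Let the block have $n$ periods, and let $0<u\le pn/16$. Each of the two kinds of period in (3.4) has probability at least $p/2$. By Chernoff's bound, each kind occurs at least $pn/4$ times, except with probability $\exp(-pn/16)\le\exp(-u)$.

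Given the presence indicators of $i$ and $j$, the terms in each average are i.i.d. The variables $y_{ti},y_{tj},z_t$ are combinations of shocks with coefficients of $L_1$ norm at most $2/(1-\eta)$, and the coefficients are independent of the shocks. Their products therefore have bounded sub-exponential norm.

Bernstein's inequality (Vershynin [2018], section 2.8) says that an average of $n'\ge u$ such terms is within $C(u/n')^{1/2}$ of its mean, except with probability $2\exp(-u)$. Hence, except with probability $10N^2\exp(-u)$, all arguments of the roots in (3.4) are within

$$
\lambda=C_1\{u/(pn)\}^{1/2}
$$

of their population values. We take $C_1\ge2$, so that $\lambda\le1/2$ implies $u\le pn/16$. When $\lambda\le1/2$, Lemma 3 gives on this event

$$
\Delta:=\max_{i,j}|\widehat\theta_{ij}-\theta_{ij}|\le C\{p_0^{1/2}e+\psi(\lambda)\}.
$$

*Step 4: from effects to weights.* The true row $i$ is feasible in (3.5). It satisfies $\theta_{ij}=\sum_lw_{il}\theta_{lj}$ for $j\ne i$, so its objective value is at most $2\Delta$. Let $\mathbf h$ be the solution of (3.5) minus the true row. Then $|\mathbf h^\top\boldsymbol\theta_j|\le4\Delta$ for $j\ne i$.

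Put $\mathbf c^\top=\mathbf h^\top\boldsymbol\Pi$. Then $|c_j|\le4\Delta/(1-\eta)$ for $j\ne i$, and $\mathbf h^\top=\mathbf c^\top\mathbf A$. Since $h_i=0$, we have $c_i=\sum_{j\ne i}c_jw_{ji}$. The column sums of $\mathbf I+\mathbf W$ are at most those of $\boldsymbol\Pi$. Therefore $\|\mathbf c\|_\infty\le4K\Delta/(1-\eta)$ and

$$
\|\mathbf h\|_\infty\le4K^2\Delta/(1-\eta).
$$

For $p_0$ small enough, the error $e'$ after the update thus satisfies

$$
e'\le e/2+C\psi(\lambda). \tag{7.7}
$$

If $\lambda>1/2$, then (7.7) holds deterministically for a large enough $C$, because $e'\le1$ and $\psi(\lambda)$ is bounded below.

*Step 5: iteration.* In block $k$ take $u=\log(10N^22^k/\delta)\le Ck\log(N/\delta)$. The failure probabilities sum to at most $\delta$. Since $n_k\ge T/2^{k+1}$, the value of $\lambda$ in block $k$ is at most $C(k2^k)^{1/2}\lambda_T(\delta)$. Iterating (7.7) gives

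$$
\|\widehat{\mathbf W}-\mathbf W\|_{\max}\le2^{-m}+C\psi\{\lambda_T(\delta)\}\sum_{k\ge1}2^{1-k}(k2^k)^{1/2}.
$$

The series converges. Finally, $\lambda_T(\delta)\ge T^{-1/2}$, so $2^{-m}\le2/T\le C\psi\{\lambda_T(\delta)\}$. □

**Proof of Theorem 2.** Write $\lambda=\lambda_T(1)$. Let $\omega=c_0\psi(\lambda)$, where $0<c_0\le\min(1/4,\eta,K-1)$. Then $\omega\le c_0\lambda^{1/2}\le c_0$. Put $\gamma'=2(\gamma+\omega)\le1$, and let $\zeta,\xi_1,\dots,\xi_N$ be independent standard normal variables.

The base model has $\mathbf W=\mathbf0$ and

$$
\epsilon_1=\gamma'\zeta+\xi_1,\qquad \epsilon_k=\zeta+\xi_k\quad(k\ge2).
$$

For $i=2,\dots,N$, model $i$ has the single non-zero weight $w_{i1}=\omega$, and its $i$-th shock is replaced by

$$
\epsilon_i-\omega\epsilon_1=(1-\omega\gamma')\zeta+\xi_i-\omega\xi_1.
$$

This shock has covariance $\gamma'(1-\omega\gamma')-\omega\ge\gamma$ with $\epsilon_1$, and covariance at least $3/4$ with each other shock. All variances lie in $[1,3]$. Hence every one of these models satisfies A1–A5. Their weight matrices are at mutual distance $\omega$.

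Model $i$ gives the same outcomes as the base model unless unit 1 is absent and unit $i$ is present. In that case, reveal $\zeta$, which can only increase the Kullback–Leibler divergence. The models then differ only in $y_i$, which is $N((1-\omega\gamma')\zeta,1+\omega^2)$ instead of $N(\zeta,1)$. The divergence of model $i$ from the base model over $T$ periods is thus at most

$$
\frac{pT}{2}\{\omega^2\gamma'^2+\omega^2-\log(1+\omega^2)\}\le3pT\omega^2(\gamma+\omega)^2\le3c_0^2\log N .
$$

For small $c_0$ this is at most $\alpha\log(N-1)$ with $\alpha=0.01$.

We now use Theorem 2.5 of Tsybakov [2009]. It applies to a base model and $M\ge2$ alternatives at mutual distance at least $\omega$, with average divergence at most $\alpha\log M$ and $\alpha<1/8$. It states that any estimator has error at least $\omega/2$, under one of these models, with probability at least

$$
\frac{\sqrt M}{1+\sqrt M}\Big\{1-2\alpha-\Big(\frac{2\alpha}{\log M}\Big)^{1/2}\Big\}.
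$$

With $M=N-1$ and $\alpha=0.01$, this exceeds $0.4$. □

**Proof of Theorem 3.** Over all choices of $i$, $P$ and $j\in P$, there are at most $CN^{s+1}$ averages. Each is taken over a kind of period with probability at least $p^{s+1}$. As in Step 3 above, with probability at least $1-\delta$, all values $\widehat q(P)$ and all arguments of the roots are within $\lambda=C\lambda_T(\delta)$ of their population values. Here we may assume $\lambda\le1/2$, since otherwise the result is trivial.

Let $q(P)$ be the population value of $\widehat q(P)$. When $P$ is absent, $y_i=\epsilon_i+\sum_{l\notin P}w_{il}y_l$. All cross-moments are nonnegative. For a present unit $l\ne i$, we have $E(y_l^2\mid S)\ge1$ and $E(\epsilon_iy_l\mid S)\ge\gamma$. Therefore

$$
q(P)\ge\sigma_{ii}+p\sum_{l\notin P}(w_{il}^2+2\gamma w_{il}).
$$

If $P$ contains the support of row $i$, then $q(P)=\sigma_{ii}$. Thus $q(\widehat P)\le\sigma_{ii}+2\lambda$. Each weight outside $\widehat P$ is then at most $C\psi(\lambda)$, and so

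$$
\rho:=\sum_{l\notin\widehat P}w_{il}\le C\psi(\lambda).
$$

Now let $j\in\widehat P$, and let $S$ contain $i$ and $j$ but no other member of $\widehat P$. By (7.1) and (7.2), $f^S=\theta^S_{ij}-w_{ij}$ lies in $[0,\rho]$. By (3.1), $y^S_i=y_i^{S\setminus j}+(w_{ij}+f^S)y^S_j$. The remaining conditions of Lemma 3 hold as in Step 2. Since the sampling bounds hold for all $P$ at once, the lemma gives $|\widehat w_{ij}-w_{ij}|\le C\psi(\lambda)$. □

**Proof of Corollary 4.** If $\widehat w_{ij}>\tau$, then $w_{ij}>\tau/2$ and the error is at most $\tau/2$. Otherwise the error is $w_{ij}\le3\tau/2$. Both claims follow. □

**Proof of Lemma 2.** Let $i$ be nested in $j$, and write $\mathbf a_i^\top$ for row $i$ of $\mathbf A$. For small $c\neq0$, replace $\mathbf a_i$ and $\epsilon_i$ by

$$
\frac{\mathbf a_i+c\,\mathbf a_j}{1-cw_{ji}}\qquad\text{and}\qquad\frac{\epsilon_i+c\,\epsilon_j}{1-cw_{ji}}.
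$$

Equation $j$ is in force whenever equation $i$ is, so the outcomes are unchanged in every session. The relevant weight $w_{ij}$ becomes $(w_{ij}-c)/(1-cw_{ji})$, which differs from $w_{ij}$ because $w_{ij}w_{ji}\ne1$. All strict inequalities on the parameters are preserved for small $c$. □

**Proof of Theorem 5.** Necessity follows from Lemma 2. Suppose there is no nesting. For each adjacent pair of sessions $S$ and $S\setminus j$, equation (7.3) leaves finitely many values for $\boldsymbol\theta^S_j$. In $\mathcal P_+$, equation (3.3) leaves one. It suffices to show that two models sharing all these vectors have the same relevant weights.

Let $\mathbf h$ be the difference between their $i$-th rows of $\mathbf A$, so that $h_i=0$. By (7.1), $\mathbf h^\top\boldsymbol\theta^S_j=0$ for every adjacent pair with $i\in S\setminus j$. Let $\boldsymbol\Pi^S$ and $\mathbf A$ refer to the first model. By (3.1),

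$$
\boldsymbol\Pi^{S\setminus j}=\boldsymbol\Pi^S-\boldsymbol\theta^S_j\boldsymbol\Pi^S_{j\cdot},\qquad\text{so}\qquad\mathbf h^\top\boldsymbol\Pi^{S\setminus j}=\mathbf h^\top\boldsymbol\Pi^S .
$$

The sessions containing $i$ are connected, so $\boldsymbol\phi^\top=\mathbf h^\top\boldsymbol\Pi^S$ is the same for all of them. It is supported on their intersection, which is $\{i\}$. Hence $\mathbf h_S^\top=\boldsymbol\phi_S^\top\mathbf A_{SS}=\phi_i\mathbf A_{iS}$. The $i$-th coordinate gives $\phi_i=0$. Thus $\mathbf h$ vanishes on every session containing $i$. □

**Proof of Theorem 6.** Let $\mathcal J$ be the family of non-empty absent sets. For $L\subseteq[N]$, let $\mathcal E_L$ be the span of the columns of $\boldsymbol\Theta_{\cdot L}$ and $\mathbf V_{\cdot L}$. Consider the conditions

$$
\dim\mathcal E_L=2|L|\quad\text{whenever }|L|\le N/2, \tag{7.8}
$$

$$
\theta_{jk}v_{kk}+\theta_{kj}v_{jj}\ne2v_{jk}\quad\text{for all }j\ne k. \tag{7.9}
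$$

For fixed $\mathbf W$, the map $\boldsymbol\Sigma\mapsto\mathbf V$ is a linear bijection of the symmetric matrices. Condition (7.8) says that $\mathbf V_{L^cL}-\boldsymbol\Theta_{L^cL}\boldsymbol\Theta_{LL}^{-1}\mathbf V_{LL}$ has full column rank. The block $\mathbf V_{L^cL}$ varies freely and has at least as many rows as columns. So (7.8) fails only on the zero set of a non-zero polynomial. The same is true of (7.9). Both conditions therefore hold for almost every $\boldsymbol\Sigma$.

*Sufficiency.* Assume (i), (ii), (7.8) and (7.9). Let a second model, marked by primes, have the same second moments in every session. In particular $\mathbf V'=\mathbf V$.

For $J\in\mathcal J$, equations (3.2) and (7.8) show that $\mathbf V-\mathbf V^{J^c}$ has range $\mathcal E_J$, of dimension $2|J|$. Applied to the second model, (3.2) shows that this range lies in $\mathcal E'_J$, whose dimension is at most $2|J|$. Thus $\mathcal E'_J=\mathcal E_J$.

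By (7.8), $\mathcal E_L\cap\mathcal E_J=\mathcal E_{L\cap J}$ whenever $|L|,|J|\le N/4$. By (i), the sets in $\mathcal J$ that contain $j$ have intersection $\{j\}$. Intersecting their spaces one at a time gives $\boldsymbol\theta_j'\in\mathcal E_{\{j\}}$.

Put $\mathbf r_j=\mathbf V_{\cdot j}/v_{jj}$ and $\mathbf d_j=\boldsymbol\theta_j-\mathbf r_j$. Since $\theta'_{jj}=1$, there are scalars $t_j$ with

$$
\boldsymbol\theta'_j=\mathbf r_j+t_j\mathbf d_j. \tag{7.10}
$$

We next find the $t_j$. Fix $J\in\mathcal J$, and let $\mathbf R$ be as in Lemma 1 with $S=[N]$. Let $\mathbf D=(d_{jk})$ have columns $\mathbf d_k$; its diagonal is zero. Put $\mathbf H=\mathbf D_{\cdot J}-\mathbf R\mathbf D_{JJ}$ and $\mathbf Z=\operatorname{diag}(t_j)_{j\in J}$. Since $\mathbf r_j=\mathbf R(\mathbf r_j)_J$ for $j\in J$,

$$
\mathbf B-\mathbf R=\mathbf H\boldsymbol\Theta_{JJ}^{-1},\qquad \mathbf B'-\mathbf R=\mathbf H\mathbf Z(\boldsymbol\Theta'_{JJ})^{-1}. \tag{7.11}
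$$

By (7.8), $\mathbf H$ has full column rank. Comparing (3.2) for the two models shows that $\mathbf Z$ is invertible and

$$
(\boldsymbol\Theta'_{JJ}\mathbf Z^{-1})^\top\mathbf V_{JJ}^{-1}(\boldsymbol\Theta'_{JJ}\mathbf Z^{-1})=\boldsymbol\Theta_{JJ}^\top\mathbf V_{JJ}^{-1}\boldsymbol\Theta_{JJ}. \tag{7.12}
$$

With $u_j=1/t_j$, we have $\boldsymbol\Theta'_{JJ}\mathbf Z^{-1}=\mathbf V_{JJ}\operatorname{diag}(u_j/v_{jj})+\mathbf D_{JJ}$. The terms of (7.12) that are quadratic in $\mathbf D$ cancel, and (7.12) is equivalent to

$$
(u_ju_k-1)v_{jk}+(u_j-1)d_{jk}v_{kk}+(u_k-1)d_{kj}v_{jj}=0,\qquad j,k\in J. \tag{7.13}
$$

Taking $j=k$ gives $u_j=\pm1$. For $j\ne k$, we use $d_{jk}v_{kk}=\theta_{jk}v_{kk}-v_{jk}$. If $u_j=u_k=-1$, then (7.13) contradicts (7.9). If $u_j=-1$ and $u_k=1$, then (7.13) reads $\theta_{jk}=0$.

For each $j$, choose $J$ and $k$ as in (ii). It follows that $u_j=1$, and so $\boldsymbol\Theta'=\boldsymbol\Theta$. The matrix $\mathbf A$ is obtained by scaling the rows of $\boldsymbol\Theta^{-1}$ to have unit diagonal. Hence $\mathbf W'=\mathbf W$.

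*Necessity.* Lemma 2 covers (i). Suppose (ii) fails at $j$. The matrix $\mathbf V_0=\boldsymbol\theta_j\boldsymbol\theta_j^\top+\mathbf I-\mathbf e_j\mathbf e_j^\top$, with $\mathbf e_j$ the $j$-th unit vector, is positive definite and has $j$-th column $\boldsymbol\theta_j$. So there is a non-empty open set of matrices $\mathbf V$ near $\mathbf V_0$ for which $\mathbf d_j$ is small and non-zero.

For such $\mathbf V$, define $\boldsymbol\Theta'$ by (7.10) with $t_j=-1$ and all other $t_k=1$. Let $\mathbf A'$ be $(\boldsymbol\Theta')^{-1}$ with its rows scaled to unit diagonal, and let $\boldsymbol\Sigma'=\mathbf A'\mathbf V\mathbf A'^\top$. As $\boldsymbol\Theta'$ is close to but different from $\boldsymbol\Theta$, this is a point of $\mathcal P$ with $\mathbf W'\ne\mathbf W$ and $\mathbf V'=\mathbf V$.

Since $\theta_{jk}=0$ for every $k$ absent together with $j$, equation (7.13) holds for every $J\in\mathcal J$. By (7.11), (7.12) and (3.2), the models agree in all sessions. Identification therefore fails on a set of positive measure. □

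**Proof of Remark 2.** Let $N=3g-3$ with $g\ge3$. Split the units into sets $G,U,O$ of sizes $g$, $g-1$ and $g-2$. Besides the full session, let the absent sets be $G$, the sets $U\cup\{j\}$ for $j\in G$, and all pairs in $U\cup O$. At most $N/3+1$ units are absent, and (i) and (ii) hold whenever $\boldsymbol\Pi$ has no zero entry.

Assume (7.8), and take $\mathbf B$ and $\mathbf R$ from Lemma 1 with $S=[N]$ and $J=G$. The matrix $\mathbf A_{O\cdot}(\mathbf B-\mathbf R)\mathbf V_{GG}^{1/2}$ is $(g-2)\times g$, so its kernel contains a plane. Let $\mathbf Q\neq\mathbf I$ be a small rotation in that plane, and put

$$
\mathbf B'=\mathbf R+(\mathbf B-\mathbf R)\mathbf V_{GG}^{1/2}\mathbf Q\mathbf V_{GG}^{-1/2}.
$$

Then $\mathbf B'\ne\mathbf B$ by (7.8). Also $\mathbf B'_{G\cdot}=\mathbf I$, and $\mathbf B'$ gives the same value in (3.2).

Since $\mathbf A_{O\cdot}\mathbf B'=\mathbf0$, we can write $\mathbf B'=\boldsymbol\Theta_{\cdot G}\mathbf P_1+\boldsymbol\Theta_{\cdot U}\mathbf P_2$, where $\mathbf P_1$ is invertible for a small rotation. Replace $\boldsymbol\Theta_{\cdot G}$ by $\mathbf B'\mathbf P_1^{-1}$, and rescale these columns to restore the unit diagonal. Define $\mathbf A'$ and $\boldsymbol\Sigma'$ as in the previous proof.

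For every absent set $J\ne G$, the span of the columns indexed by $J$ is unchanged, and hence so is the matrix $\mathbf B$ of Lemma 1. For $J=G$ that matrix becomes $\mathbf B'$. The new model thus has different weights and the same second moments in every session. □
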